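# Flat-Top Kernel Regression with Uncorrelated Errors: A Complete Class Theorem and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a regression function at an interior point of a regular fixed design. Risk is mean squared error, maximized over a smoothness class and over all centered, uncorrelated errors with a given variance. For classes defined by absolute Fourier moments, every estimator is asymptotically dominated by a flat-top kernel estimator, simultaneously for all smoothness levels and radii. The kernel may depend on the sample size. For a fixed infinite order kernel we find the exact domination constant, over Fourier or Hölder classes, and show that it is finite over all smoothness levels if and only if the kernel has a flat top. The optimal shape is found explicitly for Fourier classes. Over all integer smoothness levels, one kernel achieves a constant below 5/4 for Fourier classes, and another achieves a constant below 3/2 for Hölder classes.

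## 1 Introduction

Consider observations $Y_i=r(x_i)+\epsilon_i$ at fixed points $0<x_1<\dots<x_n<1$, with centered, uncorrelated errors of variance $\sigma^2$. Let $s_0=0$ and $s_n=1$, and let $s_i$ be the midpoint of $[x_i,x_{i+1}]$ otherwise. For a kernel $K$ and a bandwidth $h$, Gasser and Müller [9] estimate $r(x)$ by

$$\hat r_{K,h}=\frac1h\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}K\Big(\frac{x-u}{h}\Big)\,du .$$

McMurry and Politis [15] take for $K$ a flat-top kernel, whose Fourier transform is smooth and equals one near the origin. They obtain a variance of order $1/(nh)$ and a bias $O(h^k)+O(1/n)$ when $r$ has $k$ derivatives. Thus, for each $k$, some bandwidth gives the optimal rate. Related kernels are used in density estimation by Devroye [5], Politis and Romano [17], and Glad, Hjort and Ushakov [10].

This rate statement does not say whether the loss against the best estimator stays bounded as $k$ grows, or which flat-top kernel to use. It also treats one class at a time. It therefore leaves open whether a nonlinear procedure can make a better compromise among several classes.

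For a single class there is a sharp theory. Ibragimov and Khasminskii [12], Donoho and Low [7] and Donoho [6] identify the minimax linear risk, and Cai and Low [3] describe the tradeoff between bias and variance. Armstrong and Kolesár [1] compute efficiencies of common kernels at fixed low smoothness. The optimal kernel in this theory changes with the class. Several classes at once are treated under Gaussian noise by Lepski [13], Lepski and Spokoiny [14] and Cai and Low [4], and under weak dependence by Bertin, Fermin and Padrino [2]. Those error models are different from, and more structured than, that of [15].

We keep the error model of [15] and replace rate optimality by a comparison with an arbitrary estimator, on all classes at once and with the exact constant. The dominating kernel estimator depends on the competitor but not on the class. The comparison also shows that the flat top is necessary for a fixed kernel. It leads to an infinite order counterpart of Epanechnikov's [8] problem of the best kernel shape, which we solve for Fourier classes.

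Section 2 states the comparison theorems. Section 3 gives the optimal shape and explicit constants. The proofs are collected in Section 4.

## 2 Convergence Rates and Constants

The following two assumptions are in force throughout.

**Assumption 1** *The point $x\in(0,1)$ is fixed, and $x_i=F^{-1}((i-1/2)/n)$, where $F$ has a continuous positive density $f$ on $[0,1]$.*

**Assumption 2** *The law of the error vector belongs to the set $\mathcal P$ of all laws on $\mathbb R^n$ with mean zero and covariance $\sigma^2I$, where $\sigma>0$.*

We use two scales of smoothness. For $\beta>0$ write $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. In the *Hölder scale*, a function $g:\mathbb R\to\mathbb R$ has seminorm

$$|g|_\beta=\sup_{u\ne v}\frac{|g^{(k)}(u)-g^{(k)}(v)|}{|u-v|^\alpha}.$$

In the *Fourier scale*, $g(u)=\int e^{-isu}\,d\mu(s)$ for a finite complex measure $\mu$, and

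$$|g|_\beta=\int|s|^\beta\,d|\mu|(s).$$

The first scale corresponds to the hypothesis stated in [15], and the second to the quantity used in its bias proof. In either scale, $\Sigma(\beta,L)$ consists of the restrictions to $[0,1]$ of functions with $\sup|g|\le L$ and $|g|_\beta\le L$. An estimator $T_n$ is any Borel function of the data, and its risk is

$$R_n(T_n;\beta,L)=\sup_{r\in\Sigma(\beta,L)}\ \sup_{P\in\mathcal P}E\big(T_n-r(x)\big)^2 .$$

**Definition 1** An *infinite order kernel* is a real, even Schwartz function $K$ with integral one and all higher moments zero. Put $\lambda(s)=\int K(u)e^{isu}du$, and let $c\ge0$ be the largest number such that $\lambda=1$ on $[-c,c]$. The kernel is *flat-top* if $c>0$. A *bandwidth sequence* is a nonrandom positive sequence with $h_n\to0$ and $nh_n\to\infty$.

Our first result says that flat-top estimators form an asymptotically complete class.

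**Theorem 1** *In the Fourier scale, for every sequence of estimators $T_n$ there are nonrandom flat-top kernels $K_n$ and a bandwidth sequence $h_n$ such that*

$$\limsup_{n\to\infty}\ \sup_{(\beta,L)\in\mathcal Q}\ \frac{R_n(\hat r_{K_n,h_n};\beta,L)}{R_n(T_n;\beta,L)}\le1$$

*for every compact set $\mathcal Q\subset(0,\infty)^2$.*

We next hold the kernel fixed, as in [15]. Put $V=\int K^2$ and

$$b_\beta=\sup\Big\{\Big|g(0)-\int Kg\Big|:\ g\text{ bounded},\ |g|_\beta\le1\Big\},$$

$$D_\beta=\sup\big\{\psi(0)-\|\psi\|_2:\ \psi\in L_2,\ |\psi|_\beta\le1\big\},\qquad e_\beta(K)=\Big(\frac{b_\beta V^\beta}{D_\beta}\Big)^{2/(2\beta+1)}.$$

The number $e_\beta(K)$ is unchanged by dilation of $K$.

**Theorem 2** *Let $K$ be an infinite order kernel, and use either scale.*

*(i) The minimax risks on $\Sigma(\beta,L)$ among all estimators and among linear estimators are both asymptotic to $\min_{t>0}\Phi_n(t)$, where*

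$$\Phi_n(t)=\frac{\sigma^2}{nf(x)t}+L^2D_\beta^2t^{2\beta}.$$

*With the best bandwidth sequence, the risk of $\hat r_{K,h}$ is asymptotically $e_\beta(K)$ times this value.*

*(ii) Let $S\subset(0,\infty)$ be nonempty, and suppose $C=\sup_{\beta\in S}e_\beta(K)$ is finite. For every sequence of estimators $T_n$ there is one bandwidth sequence such that*

$$\limsup_{n\to\infty}\frac{R_n(\hat r_{K,h_n};\beta,L)}{R_n(T_n;\beta,L)}\le C\qquad\text{for all }\beta\in S,\ L>0 .$$

*No smaller constant has this property.*

The linear part of (i) is the renormalization calculation of [6, 7]. The point of (ii) is that requiring one bandwidth to serve on all classes does not increase the constant. The next theorem determines when that constant is finite.

**Theorem 3** *In either scale, an infinite order kernel satisfies $\sup_{\beta>0}e_\beta(K)<\infty$ if and only if it is flat-top. Moreover,*

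$$\lim_{\beta\to\infty}e_\beta(K)=\frac1c\int_0^\infty\lambda^2(s)\,ds,$$

*where the right side is infinite if $c=0$.*

The supremum over $\mathcal P$ matters in Theorems 1 and 2(ii). With independent normal errors, data-driven bandwidths attain combinations of rates that nonrandom ones cannot [13]. However, the risk of a linear estimator is the same under every law in $\mathcal P$. Hence $e_\beta(K)$ is also the loss against the best linear estimator under any one error law. For independent normal errors, the loss against all estimators on one class is at most $1.25\,e_\beta(K)$, since the linear minimax risk is then at most $1.25$ times the minimax risk [6].

We do not know whether Theorem 1 holds in the Hölder scale.

## 3 Examples of Efficient Flat-Top $C^\infty$ Kernels

The simulations in [15] use a kernel with $c=0.05$ and $\lambda\ge0.97$ on $[0,1/2]$. Its limit in Theorem 3 therefore exceeds $9$. Much smaller uniform constants are possible.

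We first describe how to smooth a given shape. Let $\lambda_0:\mathbb R\to[0,1]$ be even, compactly supported and nonincreasing in $|s|$. Let $\bar\lambda$ equal $\lambda_0$ on $[0,\infty)$ and $1$ on $(-\infty,0)$. With a smooth probability density $\omega_\eta$ supported in $[\eta/2,\eta]$, put

$$\lambda_\eta(s)=\int\bar\lambda(|s|-y)\,\omega_\eta(y)\,dy. \tag{1}$$

This is the Fourier transform of a flat-top kernel. It satisfies $\lambda_0\le\lambda_\eta\le1$ and $\int_0^\infty\lambda_\eta^2\le\int_0^\infty\lambda_0^2+\eta$.

For nonempty $S\subset(0,\infty)$ and $C\ge1$, define

$$v_\beta=\frac{2\beta^2}{(\beta+1)(2\beta+1)},\qquad \lambda_{S,C}(s)=\Big(1-\sqrt C\,\inf_{\beta\in S}(v_\beta|s|)^\beta\Big)_+ .$$

This is an upper envelope of filters of the form introduced by Pinsker [16].

**Theorem 4** *The equation $\int_0^\infty\lambda_{S,C}^2=C$ has a unique solution $C_S\ge1$. In the Fourier scale,*

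$$\inf_K\ \sup_{\beta\in S}e_\beta(K)=C_S,$$

*whether the infimum is over infinite order kernels or over flat-top kernels. The transforms of any minimizing sequence converge in $L_2$, after dilation, to $\lambda_{S,C_S}$. For $S=\{1,2,\dots\}$ we have $1.22<C_S<1.25$.*

For the positive integers, the optimal shape equals $1$ on $(-1,1)$ and jumps to about $0.75$ at $|s|=1$. It is linear from $|s|=1.2$ until it reaches zero. Because of the jump, smooth kernels approach the infimum without attaining it.

In the Hölder scale we have an explicit bound, which is not claimed to be optimal.

**Theorem 5** *Let $K$ be obtained through (1) from the trapezoid $\lambda_0(s)=\min\{1,(2-|s|)_+\}$. If $\eta$ is small enough, then in the Hölder scale $\sup_{k=1,2,\dots}e_k(K)<3/2$.*

Combining these results with Theorem 2(ii) gives the following.

**Corollary 6** *In the Hölder scale there is a flat-top kernel $K$ with the following property. For every sequence of estimators $T_n$, some bandwidth sequence satisfies*

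$$\limsup_{n\to\infty}\frac{R_n(\hat r_{K,h_n};k,L)}{R_n(T_n;k,L)}<\frac32\qquad\text{for all integers }k\ge1\text{ and all }L>0.$$

*In the Fourier scale the same holds, for another kernel, with $5/4$ in place of $3/2$.*

## 4 Technical Proofs

Dividing the data by $\sigma$, we take $\sigma=1$. We also assume that $T=T_n$ is odd. Indeed, $\mathcal P$ and the classes are symmetric, so replacing $T(y)$ by $(T(y)-T(-y))/2$ increases none of the risks.

Write $dm=ds/(2\pi)$ and $\hat\psi(s)=\int\psi(u)e^{isu}du$. A *test function* is a continuous $\psi$ with $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\psi^2<\infty$. This includes every $\psi$ whose transform is real, even, bounded and compactly supported, since then $\psi,\psi'\in L_2$.

For a bandwidth sequence $t=t_n$, put

$$w^2=\frac1{nf(x)t},\qquad \psi^{[n]}=\Big(w\,\psi\Big(\frac{x_i-x}{t}\Big)\Big)_{i\le n}.$$

For test functions $\psi$ and $\phi$,

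$$\langle\psi^{[n]},\phi^{[n]}\rangle\to\int\psi\phi. \tag{2}$$

On compact sets this is convergence of Riemann sums. The tails are uniformly small because an interval of length $t$ contains $O(nt)$ design points.

Finally, set $p^-=1+(\log n)^{-1/2}$ and $p^+=(\log n)^{1/2}$. Any sequence $t=n^{-1/p_n}$ with $p^-\le p_n\le p^+$ is a bandwidth sequence.

**Lemma 7** *For an infinite order kernel and a bandwidth sequence,*

$$R_n(\hat r_{K,h};\beta,L)=(1+o(1))\Big(\frac{V}{nf(x)h}+L^2b_\beta^2h^{2\beta}\Big).$$

*In the Fourier scale, $b_\beta=\sup_{s\ne0}|1-\lambda(s)|/|s|^\beta$, and the upper bound is uniform on compact sets of $(\beta,L)$.*

PROOF: The Fourier formula for $b_\beta$ follows by integrating $1-\lambda$ against $\mu$ and by taking $g(u)=|s|^{-\beta}\cos su$. Since $|e^{isu}-e^{isv}|\le2|s|^\alpha|u-v|^\alpha$, the Hölder seminorm is at most twice the Fourier seminorm. With superscripts indicating the scale,

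$$b^F_\beta\le2b^H_\beta,\qquad D^F_\beta\le2D^H_\beta. \tag{3}$$

Taylor's formula gives $b_\beta^H\le\int|u|^\beta|K(u)|\,du$. Thus $0<b_\beta<\infty$ in both scales.

All cells $[s_{i-1},s_i]$ have length $O(1/n)$. For fixed $A$, those meeting $[x-Ah,x+Ah]$ have length $(1+o(1))/(nf(x))$. They contribute $(\int_{-A}^AK^2+o(1))/(nf(x)h)$ to the variance. By Cauchy–Schwarz, the other cells contribute $O((nh)^{-1}\int_{|u|>A}K^2)$. Letting $A\to\infty$ gives the variance term.

The functions in the class are uniformly Hölder of order $\min(\beta,1)$, and $K$ decreases rapidly. Hence, for every fixed $N$ and uniformly over the class,

$$E\hat r_{K,h}=\int K(u)\,r(x+hu)\,du+O(n^{-\min(\beta,1)})+O(h^N).$$

The integral differs from $r(x)$ by at most $Lb_\beta h^\beta$. Functions $r=Lh^\beta g((\cdot-x)/h)$ approach this bound. Both remainders are negligible relative to $((nh)^{-1}+h^{2\beta})^{1/2}$, which is at least $n^{-\beta/(2\beta+1)}$. In the Fourier scale, all the upper estimates are uniform on compact sets of $(\beta,L)$. □

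The lower bounds use error laws with few atoms. The two-point law in (b) below is in the spirit of Hodges and Lehmann [11], and the reduction to a line follows the method of hardest one-dimensional subfamilies [6, 12].

For $\theta\in\mathbb R^n$ and $a\ge0$, let

$$\mathcal R(\theta,a)=\sup_{P\in\mathcal P}E(T(\theta+\epsilon)-a)^2,\qquad d=|\theta|,\qquad q(\tau)=\tau^2+(a-\tau d)^2 .$$

Call a law of $Y$ *feasible* if $EY=\theta$ and $E|Y-\theta|^2\le1$. Its *loss* is $E(T(Y)-a)^2$.

**Lemma 8** *Let $T$ be odd.*

*(a) Suppose $0<\eta<1/2$, $|EY-\theta|\le\eta$ and $E(Y-\theta)(Y-\theta)^\top\preceq(1+\eta)I$. Then $\mathcal R(\theta,a)\ge(1-2\eta)E(T(Y)-a)^2$. In particular, $\mathcal R(\theta,a)$ is at least the loss of any feasible law.*

*(b) Let $d>0$, $y=\sqrt{1+d^2}\,\theta/d$ and $\tau_0=T(y)/|y|$. A feasible law on $\{\pm y\}$ has loss $q(\tau_0)\ge a^2/(1+d^2)$. This loss is at least $q(\tau)$ if $\tau_0\le\tau\le ad/(1+d^2)$.*

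*(c) Let $a,d>0$, $ad/(1+d^2)\le\tau<a/d$ and $y\ne0$. A feasible law on $\{0,\pm y,a\theta/(\tau d)\}$ has loss at least*

$$\min\Big\{1,\ |y|^2\Big(1-\frac{\tau d}a\Big)\Big\}\ \min\Big\{1,\ \frac{T(y)^2}{\tau^2|y|^2}\Big\}\ q(\tau).$$

*(d) If $\theta=0$, $a=0$ and $|y|\ge1$, a feasible law on $\{0,\pm y\}$ has loss $T(y)^2/|y|^2$.*

PROOF: (a) Mix the law of $Y-\theta$, with weight $1-2\eta$, with a normal law chosen to put the mixture in $\mathcal P$. The required normal mean has norm at most $1/2$, and the required second moment matrix is at least $I/2$. Such a normal law therefore exists. For a feasible law, let $\eta\to0$.

(b) Give $\pm y$ the probabilities $(1\pm d/|y|)/2$. This law is feasible and has loss $q(\tau_0)$. The quadratic $q$ attains its minimum $a^2/(1+d^2)$ at $ad/(1+d^2)$.

(c) Put $\xi=1+d^2-ad/\tau\in[0,1]$, and let $\gamma$ be the first minimum in the statement. Place mass $\tau d/a$ at $a\theta/(\tau d)$ and mass $\gamma\xi/(2|y|^2)$ at each of $\pm y$. The remaining mass is nonnegative and goes to $0$. The mean is $\theta$, and $E|Y-\theta|^2=1-\xi+\gamma\xi\le1$. Since $T$ is odd, the loss is at least

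$$(1-\tau d/a)\,a^2+\gamma\xi\,T(y)^2/|y|^2 .$$

Now use the identity $(1-\tau d/a)a^2+\xi\tau^2=q(\tau)$.

(d) Give each of $\pm y$ mass $1/(2|y|^2)$. □

PROOF OF THEOREM 1: We define a bandwidth sequence $t$ from $T_n$ alone. For fixed $\mathcal Q=[1/M,M]^2$, we then prove

$$\limsup_n\ \inf_{K\text{ flat-top}}\ \sup_{\mathcal Q}\frac{R_n(\hat r_{K,t};\beta,L)}{R_n(T_n;\beta,L)}\le1. \tag{4}$$

Letting $M$ increase sufficiently slowly with $n$ gives the theorem. For (4), it is enough to find within any subsequence a further subsequence on which it holds.

*Step 1: normalization.* Let $R_0=\mathcal R(0,0)$, and let $t$ be the point of $[n^{-1/p^-},n^{-1/p^+}]$ nearest to $1/(nf(x)R_0)\in[0,\infty]$. To $(\beta,L)\in\mathcal Q$ attach

$$\ell=\frac{Lt^\beta}{w},\qquad z=\frac{R_n(T_n;\beta,L)}{w^2(1+\ell^2)} .$$

We claim that $z\ge z_0>0$ on $\mathcal Q$ for large $n$.

If $R_0\ge w^2$, then $R_n\ge w^2$. If $R_0\le w^2$, Lemma 8(d) gives $\tau_0\le w$ in Lemma 8(b), so $R_n^{1/2}\ge a-wd$. Apply this to

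$$r=Lt^\beta\psi((\cdot-x)/t)/|\psi|_\beta,\qquad \hat\psi=1_{[-4\pi,4\pi]}.$$

Since $\psi(0)=4$ and $\|\psi\|_2=2$, we obtain $R_n\ge C_1w^2\ell^2$ with $C_1>0$.

Both bounds hold when $R_0=w^2$. If $R_0>w^2$, then $t$ is the left endpoint and $\ell$ is uniformly small. If $R_0<w^2$, then $t$ is the right endpoint and $\ell$ is uniformly large. The claim follows in all cases.

*Step 2: a limit set.* The triples $(\beta,\ell,z)$ form a subset $\mathcal A_n$ of the compact metrizable space

$$\mathcal X=[1/M,M]\times[0,\infty]\times[z_0,\infty].$$

Pass to a subsequence on which their closures converge in the Hausdorff metric to a set $\mathcal A$, and on which $\log n/\log(1/t)\to2\beta^*+1\in[1,\infty]$. Each point of $\mathcal A$ is then a limit of points $(\beta_n,\ell_n,z_n)\in\mathcal A_n$ along the whole subsequence.

Since $\ell^2=L^2f(x)nt^{2\beta+1}$, points of $\mathcal A$ with $0<\ell<\infty$ have $\beta=\beta^*$. Points with $\ell=\infty$ have $\beta\le\beta^*$.

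For the rest of this proof, $T$ denotes $T_n/w$, and $\mathcal R$ refers to this rescaled estimator. Let $\psi\neq0$ have a real, even, bounded and compactly supported transform, and put $A_n=\ell_n/|\psi|_{\beta_n}$. For large $n$, the function $wA_n\psi((\cdot-x)/t)$ lies in the class attached to $(\beta_n,\ell_n,z_n)$. Therefore

$$\mathcal R\big(A_n\psi^{[n]},A_n\psi(0)\big)\le(1+\ell_n^2)z_n. \tag{5}$$

The same bound holds for $\mathcal R(0,0)$. Note also that $|\psi|_\beta$ is continuous in $\beta$.

*Step 3: classes on which the bias dominates.* Define

$$\rho(s)=\sup\big\{(1-\sqrt z\,|s|^\beta)_+:\ (\beta,\infty,z)\in\mathcal A,\ z<\infty\big\},$$

with $\rho=0$ if there are no such points. This function is even, nonincreasing in $|s|$, and compactly supported because $z\ge z_0$.

Let $J$ be a symmetric Borel set, and let $\psi$ be a test function, possibly zero, whose transform vanishes off $J$. Let $\theta_n$ be bounded multiples of $\psi^{[n]}$ and let $a_n\ge0$ be bounded. Let $P_n$ be feasible laws for $\theta_n$, supported on the span of $\psi^{[n]}$. We claim that, along any subsequence,

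$$\liminf\mathcal R(\theta_n,a_n)\ \ge\ \liminf E_{P_n}(T-a_n)^2+\int_{J^c}\rho^2\,dm. \tag{6}$$

Take finitely many of the functions $\rho_j=(1-\sqrt{z_j}|s|^{\beta_j})_+$ defining $\rho$. Partition $J^c$ into symmetric sets $J_j$ on which $\rho_j$ is the largest. Put $\hat\phi_j=\rho_j1_{J_j}$, discarding any that vanish almost everywhere. The $\phi_j$ are orthogonal to each other and to $\psi$, and

$$\phi_j(0)-\sqrt{z_j}\,|\phi_j|_{\beta_j}=\|\phi_j\|_2^2 .$$

Apply (5) to $\phi_j$, with points converging to $(\beta_j,\infty,z_j)$. Its amplitudes $A_{n,j}$ tend to infinity. The point mass at $y_j=A_{n,j}\phi_j^{[n]}$ is feasible for $\theta=y_j$, so

$$T(y_j)\ge A_{n,j}\big(\|\phi_j\|_2^2-o(1)\big).$$

By (2), $|y_j|\to\infty$ and $\liminf T(y_j)^2/|y_j|^2\ge\|\phi_j\|_2^2$.

Now give each of $\pm y_j$ mass $1/(2|y_j|^2)$. Give $P_n$ the remaining weight $1-\delta_n$, where $\delta_n\to0$. The resulting law has mean $(1-\delta_n)\theta_n$. Its second moment matrix about $\theta_n$ is at most

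$$\Pi+\sum_j\Pi_j+\delta_n\theta_n\theta_n^\top,$$

where $\Pi$ and $\Pi_j$ are the orthogonal projections on the spans of $\psi^{[n]}$ and $y_j$. These directions are asymptotically orthogonal by (2), so the matrix is at most $(1+o(1))I$. The loss is at least

$$(1-\delta_n)E_{P_n}(T-a_n)^2+\sum_jT(y_j)^2/|y_j|^2 .$$

Lemma 8(a) gives (6) with $\max_j\rho_j$ in place of $\rho$. By separability, countably many of the $\rho_j$ have supremum $\rho$. Monotone convergence proves (6).

*Step 4: the remaining classes.* Fix $0<\eta<1$. We construct a compactly supported even function $\lambda_0$, nonincreasing in $|s|$ and with $\rho\le\lambda_0\le1$, such that

$$(1-\eta)^2\int\lambda_0^2\,dm+\ell^2\sup_{s\ne0}\frac{(1-\lambda_0(s))^2}{|s|^{2\beta}}\le(1+\ell^2)z \tag{7}$$

at all points of $\mathcal A$ with $\ell<\infty$. The second term is read as zero if $\ell=0$.

If no point has both $0<\ell<\infty$ and $z<\infty$, take $\lambda_0=\rho$ and use (6) with $J=\emptyset$. Otherwise fix such a point, called the reference point, and put $\tilde\rho=(1-\eta)\rho$. For $\kappa>0$ define

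$$J=\{s:1-\kappa|s|^{\beta^*}>\tilde\rho(s)\},\qquad \hat\psi=(1-\kappa|s|^{\beta^*})1_J,$$

$$\tau=\|\psi\|_2,\qquad N=|\psi|_{\beta^*},\qquad \ell_0(\kappa)=\sqrt{N/\kappa},\qquad U(\kappa)=\tau^2+\int_{J^c}\tilde\rho^{\,2}\,dm .$$

The set $J$ contains a neighborhood of zero, so $\tau,N>0$. Also $\psi(0)=\tau^2+\kappa N$.

All exponents defining $\rho$ are at most $\beta^*$. Hence $(1-\tilde\rho(s))/s^{\beta^*}$ is strictly decreasing for $s>0$, and equals $\kappa$ at no more than one point. By dominated convergence, $\ell_0$ and $U$ are continuous. Since $N$ is nonincreasing in $\kappa$, the function $\ell_0$ decreases from $\infty$ to $0$. Moreover, $U(\kappa)\to\infty$ as $\kappa\to0$.

Call a point with $\ell<\infty$ *satisfied at $\kappa$* if

$$U(\kappa)+\ell^2\kappa^2\le(1+\ell^2)z .$$

We show that, for each $\kappa$, all points with $\ell=\ell_0$ are satisfied and at least one of the following holds:

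- (A) all points with $\ell_0<\ell<\infty$ are satisfied;
- (B) all points with $0\le\ell<\ell_0$ are satisfied.

By (5) and (6), it suffices to find feasible laws on the span of $\psi^{[n]}$ with loss at least $\tau^2+\ell^2\kappa^2-o(1)$ along some subsequence.

For a point with $0<\ell<\infty$, the norms and targets in (5) converge to

$$d=\ell\tau/N,\qquad a=\tau d+\ell\kappa .$$

With $p=1+\tau^2/(\kappa N)$, direct calculation gives

$$q(\tau)=\tau^2+\ell^2\kappa^2,\qquad 1-\frac{\tau d}{a}=\frac1p,\qquad ad-\tau(1+d^2)=\tau\Big(\frac{\ell^2}{\ell_0^2}-1\Big).$$

Also, $1+d^2>p$ if and only if $\ell>\ell_0$.

If $\ell=\ell_0$, then $q(\tau)=a^2/(1+d^2)$, and Lemma 8(b) supplies the law. For the other points, let $W_n$ be the supremum of $T(y)^2/|y|^2$ over multiples $y$ of $\psi^{[n]}$ with $|y|^2\ge p$. This quantity does not depend on the point. If $W_n\le\tau^2$ infinitely often, Lemma 8(b) gives (A). Otherwise Lemma 8(c), together with Lemma 8(d) for $\ell=0$, gives (B).

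The sets of $\kappa$ for which (A) and (B) hold are closed in $(0,\infty)$, by continuity of $\ell_0$ and $U$, and they cover $(0,\infty)$. The reference point violates (A) for large $\kappa$ and (B) for small $\kappa$. Both sets are therefore nonempty, and by connectedness they meet. At a common value of $\kappa$, every point with $\ell<\infty$ is satisfied. The function

$$\lambda_0=\max\{\rho,\,1-\kappa|s|^{\beta^*}\}$$

has $(1-\eta)^2\int\lambda_0^2\,dm\le U(\kappa)$, and so it satisfies (7).

*Step 5: smoothing.* By (1), there is a flat-top kernel whose compactly supported transform satisfies $\lambda_0\le\lambda\le1$ and $V\le\int\lambda_0^2\,dm+\eta z_0$. Its constant $b_\beta$ is continuous in $\beta$, since the defining supremum can be restricted to a fixed compact set away from zero. Thus

$$\frac{V+\ell^2b_\beta^2}{(1+\ell^2)z}$$

extends continuously to $\mathcal X$. On $\mathcal A$ it is at most $(1-\eta)^{-2}+\eta$. For $\ell<\infty$ this follows from (7), and for $\ell=\infty$ from $\lambda\ge\rho$.

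By Lemma 7, the supremum in (4) for this kernel is at most $1+o(1)$ times the supremum of the displayed function over $\mathcal A_n$. Let $n\to\infty$ and then $\eta\to0$. □

PROOF OF THEOREM 2: *Step 1: the constant $D_\beta$.* The kernel $K(\cdot/V)/V$ has $L_2$ norm one and bias constant $b_\beta V^\beta$. By Cauchy–Schwarz,

$$D_\beta\le b_\beta V^\beta. \tag{8}$$

Here we use that an $L_2$ function of finite Hölder seminorm is bounded, as are its derivatives through order $k$. This follows by comparison with Taylor polynomials on unit intervals.

In the Fourier scale, put $\kappa=(v_\beta/\pi)^\beta$ and $\lambda_0=(1-\kappa|s|^\beta)_+$, so that $\int\lambda_0^2\,dm=1$. Splitting $1=\lambda_0+(1-\lambda_0)$ gives $\psi(0)\le\|\psi\|_2+\kappa|\psi|_\beta$, with equality when $\hat\psi=\lambda_0$. Hence

$$D^F_\beta=(v_\beta/\pi)^\beta\ge e^{-3/2}\pi^{-\beta}. \tag{9}$$

By (3), $D_\beta>0$ in both scales.

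The supremum defining $D_\beta$ may be restricted to test functions. In the Fourier scale, the extremal function just found is one. In the Hölder scale, multiply $\psi$ by a smooth cutoff $\chi(\cdot/A)$ with $0\le\chi\le1$. By Leibniz's rule, the seminorm increases by at most $o(1)$ as $A\to\infty$.

Suppose $|\psi|_\beta\le1$ and $\psi(0)>0$. Optimizing over the dilations $A^\beta\psi(\cdot/A)$ gives

$$D_\beta\ge D:=\frac{\psi(0)}{2\beta+1}\Big(\frac{2\beta\,\psi(0)}{(2\beta+1)\|\psi\|_2}\Big)^{2\beta}. \tag{10}$$

The optimal dilation has value $(2\beta+1)D$ at zero and $L_2$ norm $2\beta D$. Thus there are test functions with

$$|\psi|_\beta\le1,\qquad\psi(0)=(2\beta+1)D,\qquad\|\psi\|_2=2\beta D, \tag{11}$$

and $D$ arbitrarily close to $D_\beta$.

*Step 2: a simultaneous lower bound.* We construct one bandwidth sequence $t$ such that

$$R_n(T_n;\beta,L)\ge(1-o(1))\,\Phi_n(t)\qquad\text{for all }\beta,L>0. \tag{12}$$

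Let $W(p)=\sup_{|y|^2\ge p}T_n(y)^2/|y|^2$, which is nonincreasing in $p$. Define

$$p_n=\inf\Big\{p\in[p^-,p^+]:\ W(p)\ge\frac{n^{1/p}}{nf(x)}\Big\},$$

with $p_n=p^+$ if the set is empty. Put $t=n^{-1/p_n}$. Approaching $p_n$ from the left, and from within the set, shows that

$$W(p_n)\le w^2\ \text{ if }p_n>p^-,\qquad W(p_n)\ge w^2\ \text{ if }p_n<p^+. \tag{13}$$

Fix $\beta$, $L$ and a function satisfying (11). For large $n$, the function $r=Lt^\beta\psi((\cdot-x)/t)$ belongs to $\Sigma(\beta,L)$. Put $B=LDt^\beta$, $a=r(x)$ and $\theta=(r(x_i))_i$. By (2),

$$a=(2\beta+1)B,\qquad wd\sim2\beta B,\qquad d^2\asymp n^{1-(2\beta+1)/p_n},$$

$$q(w)\sim w^2+B^2,\qquad \frac{ad}{w(1+d^2)}\sim\frac{(2\beta+1)d^2}{2\beta(1+d^2)} .$$

We show that $R_n\ge(1-o(1))(w^2+B^2)$. Passing to subsequences, we may assume $d^2\to\Delta\in[0,\infty]$.

If $\Delta=0$, then $p_n<2\beta+1$ eventually and $B=o(w)$. By (13) and Lemma 8(d), $R_n\ge w^2$.

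If $\Delta=\infty$, then $p_n>2\beta+1$ eventually. Also $1+d^2\ge p_n$ eventually. This is clear when $p_n\le4\beta+2$, and otherwise $d^2$ is at least a constant times $\sqrt n$. So (13) and Lemma 8(b) give $R_n\ge q(w)$.

If $0<\Delta<\infty$, then $p_n\to2\beta+1$ and $W(p_n)=w^2$ eventually. There are three cases.

- If $\Delta>2\beta$, then $1+d^2\ge p_n$ and $w\le ad/(1+d^2)$ eventually. Lemma 8(b) gives $R_n\ge q(w)$.
- If $\Delta=2\beta$, Lemma 8(b) gives $R_n\ge a^2/(1+d^2)\sim w^2+B^2$.
- If $\Delta<2\beta$, apply Lemma 8(c) with $\tau=w$ and $y$ nearly attaining $W(p_n)$. Since $p_n(1-wd/a)\to1$, we get $R_n\ge(1-o(1))q(w)$.

Letting $D\to D_\beta$ proves (12).

*Step 3: attainment on one class.* Let $t$ minimize $\Phi_n$. In the Fourier scale, smooth the function $\lambda_0$ of Step 1 by (1) and use bandwidth $t$. Lemma 7, with $\eta\to0$, shows that the linear minimax risk is at most $(1+o(1))\Phi_n(t)$.

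In the Hölder scale, write $\mathbf r=(r(x_i))_i$. The pairs $(r(x),\mathbf r)$ form a bounded, convex, symmetric set. By the minimax theorem, some linear estimator has a weight vector of norm at most $w$ and maximal bias

$$B_n=\sup_{r\in\Sigma(\beta,L)}\big(r(x)-w|\mathbf r|\big).$$

Choose $r_n$ attaining this supremum up to $o(t^\beta)$, with $r_n(x)\ge w|\mathbf r_n|$. By the proof of Lemma 7, $\hat r_{K,9Vt}$ eventually has weight norm at most $w/2$, and its bias is $O(t^\beta)$. Hence $r_n(x)\le w|\mathbf r_n|/2+O(t^\beta)$, and so $w|\mathbf r_n|=O(t^\beta)$.

The functions $\psi_n(u)=r_n(x+tu)/(Lt^\beta)$ therefore have bounded norms $|\psi_n^{[n]}|$. Each differs from its Taylor polynomial of degree $k$ at zero by at most $|u|^\beta$. The bound on the discrete norms over $[-1,1]$ then bounds the coefficients of these polynomials.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly to some $\psi$ with $|\psi|_\beta\le1$. Riemann sums on compact sets give $\|\psi\|_2\le\liminf|\psi_n^{[n]}|$. Hence $\limsup B_n/(Lt^\beta)\le D_\beta$. Together with (12), this proves the first assertion of (i).

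*Step 4: conclusion.* For any $C>0$, Lemma 7 with $h=Vt/C$ gives

$$R_n(\hat r_{K,h};\beta,L)\sim C\Big[w^2+\Big(\frac{e_\beta(K)}{C}\Big)^{2\beta+1}L^2D_\beta^2t^{2\beta}\Big].$$

Taking $C=e_\beta(K)$ and minimizing over $t$ completes (i). Taking $C=\sup_Se_\beta(K)$ and $t$ from (12) gives the bound in (ii). If $C'<C$, choose $\beta\in S$ with $e_\beta(K)>C'$, and let $T_n$ be asymptotically minimax on $\Sigma(\beta,1)$. By (i), the constant $C'$ fails for this competitor. □

PROOF OF THEOREM 3: Suppose first that $c>0$. For an integer $k\ge1$, Taylor's formula with integral remainder gives

$$\int Kg-g(0)=\int G_k\,g^{(k)}. \tag{14}$$

Here $G_k(u)=\int_u^\infty(v-u)^{k-1}K(v)\,dv/(k-1)!$ for $u>0$. For $u<0$ the same formula holds with $-\int_{-\infty}^u$ in place of $\int_u^\infty$.

The function $G_k$ is bounded and decreases rapidly. Taking $g=e^{isu}$ gives $\hat G_k(s)=(\lambda(s)-1)/(is)^k$. This vanishes on $[-c,c]$, so $\int G_k=0$. Outside that interval, $|\hat G_k|+|\hat G_k''|\le C_1k^2|s|^{-k}$, where the constants here and below depend only on $K$.

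For $\beta=k+\alpha$, Cauchy–Schwarz and Plancherel's identity now give

$$b_\beta^H\le\int(1+|u|)|G_k(u)|\,du\le C_2\big(\|\hat G_k\|_2+\|\hat G_k''\|_2\big)\le C_3(1+\beta)^2c^{-\beta}.$$

For $\beta\le1$ the final bound follows from $b_\beta^H\le\int(1+|u|)|K|$. Together with (3) and (9), this proves $\sup_\beta e_\beta(K)<\infty$ in both scales.

For any $c\ge0$, there are points $s>c$ arbitrarily close to $c$ with $\lambda(s)\ne1$. In both scales $b_\beta\ge|1-\lambda(s)|s^{-\beta}/2$. It follows that $b_\beta^{1/\beta}\to1/c$, including when $c=0$.

By (3) and (9), $\liminf D_\beta^{1/\beta}\ge1/\pi$. Applying (8) to the smoothings (1) of $1_{[-1,1]}$ gives $\limsup D_\beta^{1/\beta}\le1/\pi$. Therefore

$$e_\beta(K)\to\frac{\pi V}{c}=\frac1c\int_0^\infty\lambda^2. \qquad\square$$

PROOF OF THEOREM 4: Put $\Gamma(C)=\int_0^\infty\lambda_{S,C}^2$. We have $v_\beta^\beta\ge e^{-3/2}$, and $v_\beta^\beta\to1$ as $\beta\to0$. Hence $\lambda_{S,C}$ has compact support when $C>1$.

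Thus $\Gamma$ is finite, continuous and nonincreasing on $(1,\infty)$. By monotone convergence, $\Gamma(1+)=\Gamma(1)$. Any single $\beta\in S$ shows that $\Gamma(1)\ge1$. The root $C_S$ therefore exists and is unique.

Suppose $\sup_Se_\beta(K)=C<\infty$. Then $C\ge1$ by (8). Dilate $K$ so that $\int_0^\infty\lambda^2=\pi V=C$. By (9), the inequality $e_\beta(K)\le C$ becomes $b_\beta\le\sqrt C\,v_\beta^\beta$. It follows that $\lambda\ge\lambda_{S,C}$ wherever $\lambda_{S,C}>0$. Consequently

$$0\le\int_0^\infty(\lambda-\lambda_{S,C})^2\le C-\Gamma(C).$$

This proves $C\ge C_S$. Since $\lambda_{S,C}\to\lambda_{S,C_S}$ in $L_2$ as $C\downarrow C_S$, it also proves the convergence of any sequence whose constants tend to $C_S$.

Conversely, let $C>C_S$, so that $\Gamma(C)<C$. Smoothing $\lambda_{S,C}$ by (1) gives a flat-top kernel with $\pi V\le C$ and $b_\beta\le\sqrt C\,v_\beta^\beta$ for all $\beta\in S$. For this kernel, $\sup_Se_\beta(K)\le C$.

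Now let $S$ be the positive integers, and put $M(s)=\inf_k(v_ks)^k$. Then $M=0$ on $[0,1)$ and $M(s)\le s/3$. Hence

$$\Gamma(C)\ge1+\frac{(1-\sqrt C/3)^3}{\sqrt C},$$

which exceeds $1.228$ at $C=1.22$.

For the upper bound, use $v_2=8/15$, $v_3=9/14$ and $v_k^k\ge e^{-3/2}$. These give $M(s)=s/3$ for $s\ge1.2$, and $M(s)\ge e^{-3/2}s^2$ on $[1,1.2]$. Therefore

$$\Gamma(1.25)\le1+\int_1^{1.2}(1-0.249s^2)^2ds+\frac{(1-0.4\sqrt{1.25})^3}{\sqrt{1.25}}<1+0.0977+0.1511<1.25 .$$

Thus $1.22<C_S<1.25$. □

PROOF OF THEOREM 5: For integer smoothness $k$, the Hölder seminorm is $\|g^{(k)}\|_\infty$. It is at most the Fourier seminorm, so $D_k\ge(v_k/\pi)^k$. By (14), $b_k\le\|G_k\|_1$.

We use the Carlson–Beurling inequality $\|G\|_1^2\le\|\hat G\|_2\|\hat G'\|_2$. It follows by optimizing $A$ in $\|G\|_1^2\le(\pi/A)\int(A^2+u^2)G^2$. With $H_k(s)=(1-\lambda_\eta(s))s^{-k}$, it gives

$$b_k^4\le4\int_1^\infty H_k^2\ \int_1^\infty(H_k')^2. \tag{15}$$

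Also $\pi V\le4/3+\eta$.

*The case $k=1$.* As $\eta\to0$, the two integrals tend to $2-2\log2$ and $1/3$. Hence $b_1<0.952$ for small $\eta$. Taking $\psi=(1-|u|)_+$ in (10) gives $D_1\ge2/9$. Thus, for small $\eta$,

$$b_1V/D_1<1.82<(3/2)^{3/2}.$$

*The case $k=2$.* The integrals tend to $1/12$ and $37/240$, so $b_2<0.477$ for small $\eta$. Take $\psi=1-u^2/2$ for $|u|\le1$, and $\psi=(2-|u|)_+^2/2$ otherwise. Then $\|\psi\|_2^2=23/15$, and (10) gives $D_2>0.0348$. Thus, for small $\eta$,

$$b_2V^2/D_2<2.48<(3/2)^{5/2}.$$

*The case $k\ge3$.* For $s\ge1$ we have $0\le1-\lambda_\eta(s)\le s-1$ and $-1\le\lambda_\eta'\le0$. The derivative $H_k'$ is a difference of two nonnegative terms, so

$$H_k^2\le(s-1)^2s^{-2k},\qquad (H_k')^2\le s^{-2k}+k^2(s-1)^2s^{-2k-2}.$$

Integrating in (15) gives

$$b_k^4\le\frac{12}{(2k-1)^2(2k-2)(2k-3)} .$$

For $k=3$ and small $\eta$, this yields $b_3V^3/D_3<4<(3/2)^{7/2}$.

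For $k\ge4$ it yields $b_k<0.301$. Since $D_k\ge e^{-3/2}\pi^{-k}$, we obtain $b_kV^k/D_k\le1.35\,(4/3+\eta)^k$. Hence, for small $\eta$ and uniformly in $k\ge4$,

$$e_k(K)\le1.35^{2/9}(4/3+\eta)<1.43. \qquad\square$$
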